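\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,booktabs,amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calC}{\mathcal{C}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}

\title{What Low Rank Bayesian Networks Can Generate\\ with Hidden Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barik and Honorio say that a conditional probability table has rank $2$ if it is a sum of tables that each involve one parent. We ask whether this property still restricts the data when a binary Bayesian network may have any number of hidden nodes and any graph. Rank $3$ then imposes no restriction, and rank $2$ imposes no polynomial identity. Nevertheless, we prove that rank $2$ imposes two inequalities with absolute constants. First, the joint entropy of any $m$ nodes lies between $L/16$ and $L\ln(em/L)$, where $L$ is the weight of a minimum spanning tree of their pairwise disagreement probabilities. Both bounds are sharp up to constants. Second, the network cannot enforce an error-detecting code unless a coordinate is nearly constant or nearly repeated. In particular, it stays at total variation distance at least $1/34$ from parity on three or more bits. The results apply to all finite voter models. When $L=\Omega(m)$, they give a constant-factor estimate of the joint entropy from $O(\log m)$ samples.
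\end{abstract}

\section{Introduction}

\paragraph{Motivation.}
\citet{barik} introduced Bayesian networks with low rank conditional probability tables (CPTs) and studied how to learn those of rank $2$. Their method rests on two ideas: a terminal node is easy to recognize from its distribution given all other nodes, and pairwise marginals reveal much of the dependence structure. Both ideas presuppose that every node is observed.

Low rank is not preserved when a node is summed out. Hidden nodes can also be stacked, and stacks of simple units are usually able to imitate anything. It is therefore not clear that ``rank $2$'' says anything at all about a partially observed system. We show that it does, and that each of the two ideas has a counterpart that holds however many nodes are hidden.

\paragraph{Related work.}
Linearity properties of binary networks were studied by \citet{danks}. An additive table can be simulated by consulting one randomly chosen parent. This observation appears in the work of \citet{pfeffer} on separable tables and in the live-edge description of the linear threshold model \citep{kempe}. Following these choices backwards is the classical duality between voter models and coalescing random walks \citep{holley}. We use this duality in both main proofs. \citet{steif} study a related class, random partitions with independently colored blocks, in which pairwise independence implies independence. Our networks allow negative weights, and for them this implication is false.

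Hidden units make sigmoid belief networks universal approximators, even when the layers are narrow \citep{sutskever,montufar}. In the opposite direction, there is a large literature on constraints for hidden-variable models \citep{steudel,evans,sachs}. Those constraints come from restrictions on the graph. Here the graph is arbitrary.

Pairwise marginals always bound the joint entropy from above \citep{chow}. In general they give almost no lower bound. Any feasible pairwise marginals of $m$ bits are realized on $O(m^2)$ points \citep{koller}, and hence with entropy $O(\log m)$ \citep{albanna}. Linear lower bounds are known under conditions of log-concavity type \citep{anari,eldan}. They compare the joint entropy with a sum over single coordinates. No such comparison holds in our class, which contains $m$ copies of one fair bit. We know of no earlier entropy lower bound of linear order, or proof of non-universality, for rank $2$ networks with unrestricted hidden nodes.

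\paragraph{Contribution.}
Our main result, Theorem~\ref{thm:entropy}, is a converse to the Chow--Liu bound. For any set of nodes in any rank $2$ network, the pairwise marginals determine the joint entropy up to a logarithmic factor. Theorem~\ref{thm:sharp} shows that the order of this factor is optimal. Theorem~\ref{thm:pair} gives a substitute for terminal nodes. It identifies exactly which linear codes can be approximated, and it yields an inequality by which pairwise marginals alone can refute rank $2$. Table~\ref{tab} compares these guarantees with what is possible in general.

\begin{table}[h]
\centering\small
\caption{Binary networks with $m\ge3$ observed nodes and arbitrarily many hidden nodes. The last column assumes $L\ge m/4$, with $L$ as in Definition~\ref{def:L}.}
\label{tab}
\begin{tabular}{llll}
\toprule
 & Least entropy of pairwise & Distance & Samples for constant-factor\\
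Class & independent fair bits & from parity & entropy estimation\\
\midrule
Rank $2$ (this paper) & $\ge m/32$ & $\ge 1/34$ & $O(\log m)$\\
Rank $3$ (all distributions) & $\Theta(\log m)$ & $0$ & $2^{\Omega(m)}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

All variables take values in $\{-1,1\}$. The nodes $1,\dots,n$ are numbered in topological order, and we add a constant node $X_0=1$. Entropy $H$ is measured in nats, and $h(p)=-p\ln p-(1-p)\ln(1-p)$.

\begin{definition}[Rank $k$ networks and their marginals]
A Bayesian network is a \emph{rank $k$ network} if every node is rank $k$ representable with respect to its parents in the sense of \citet{barik}. That is, its CPT is a sum of real functions, each depending on the node and at most $k-1$ of its parents. We write $\M_k(m)$ for the set of all laws of $X_S=(X_i)_{i\in S}$, where $S$ is a set of $m$ nodes in a rank $k$ network of any size.
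\end{definition}

As usual, a CPT specifies a distribution for every assignment of the parents, including assignments of probability zero. Rank $2$ means that the conditional mean of each node is an affine function of its parents.

\begin{definition}[Disagreement distances]\label{def:L}
For $i,j\in S\cup\{0\}$ let
\[
\rho(i,j)=\min\{\prob(X_i\ne X_j),\ \prob(X_i\ne -X_j)\}=\tfrac12\bigl(1-|\E X_iX_j|\bigr).
\]
Let $\rho_*$ be the minimum of $\rho(i,j)$ over distinct $i,j\in S\cup\{0\}$. Let $L$ be the weight of a minimum spanning tree on $S\cup\{0\}$ with edge weights $\rho$.
\end{definition}

Thus $m\rho_*\le L\le m/2$, with equality throughout for pairwise independent fair bits.

A \emph{literal} is a pair $a=(k,s)$ of a node $k\ge0$ and a sign $s$. We write $|a|=k$, $X_a=sX_k$ and $-a=(k,-s)$, and we identify the node $k$ with $(k,1)$. The following standard fact is the only property of rank $2$ used in our inequalities.

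\begin{lemma}\label{lem:copy}
A rank $2$ network can be generated by setting $X_t=X_{K_t}$ for $t=1,\dots,n$, where $K_1,\dots,K_n$ are independent random literals with $|K_t|<t$.

Consequently, suppose that a list of literals has one entry $(t,s)$ with $t\ge1$, and that all its other entries are at nodes below $t$. Then the joint law of the listed variables is the average, over $k\sim K_t$, of the joint laws obtained by replacing that entry with $sk$.
\end{lemma}

\section{Method and Theoretical Analysis}

We make a single assumption.

\begin{assumption}[Rank $2$ with hidden nodes]\label{ass}
The observed vector $X_S$ has a law in $\M_2(m)$, where $m\ge1$.
\end{assumption}

Faithfulness and positivity are not required, and the size, depth and degrees of the network are unrestricted. For example, a finite binary voter model in discrete time, started from a product measure, is a rank $2$ network on its space-time graph. This remains true with noise, negative influences and time-varying copying probabilities. Our inequalities pass to limits, so they also cover continuous time and limiting distributions.

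\subsection{Problem Description}

\begin{problem}
Can every distribution on $\{-1,1\}^m$ be approximated by members of $\M_2(m)$? If not, what restrictions hold uniformly over all hidden structures?
\end{problem}

\subsection{Theoretical Result}

All proofs are in Appendix~\ref{app}.

\paragraph{Analyzing Hidden Nodes.}
Two elementary constructions show how much freedom hidden nodes provide.

\begin{theorem}\label{thm:univ}
The set $\M_3(m)$ contains every distribution on $\{-1,1\}^m$. The set $\M_2(m)$ contains a neighborhood of the uniform distribution.
\end{theorem}

Hence $\M_2(m)$ satisfies no nontrivial polynomial identity. In particular, the vanishing Fourier coefficients by which \citet{barik} recognize terminal nodes need not occur at any observed node. The observed nodes can also be $(m-1)$-wise independent without being independent.

\paragraph{Analyzing the Entropy.}
Although pairwise marginals can miss higher-order dependence, they control how far it can lower the entropy.

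\begin{theorem}\label{thm:entropy}
Under Assumption~\ref{ass},
\[
\frac{L}{16}\ \le\ H(X_S)\ \le\ m\,h\!\left(\frac Lm\right)\ \le\ L\ln\frac{em}{L},
\]
where the last expression is $0$ if $L=0$.
\end{theorem}

The upper bound holds for all distributions, and the lower bound is the new statement. Together they show that $H(X_S)=o(m)$ if and only if $L=o(m)$. The output of a rank $2$ network is therefore highly compressible only when its coordinates are, on average, near copies or negations of their neighbors in some tree.

The chain rule does not give the lower bound term by term. For instance, a root is almost determined by many noisy copies of itself, although it is far from each of them. Instead, we represent the variables by unit vectors and smooth the cost of the cheapest path through them. We then eliminate the nodes from last to first. At each step the smoothed cost falls, on average, by at most a constant times the entropy lost.

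Neither bound can be improved by more than a constant factor when $L\ge1$, even if all pairwise marginals are used.

\begin{theorem}\label{thm:sharp}
For every $m$ and $\alpha\in(0,\frac12]$ there are $P,P'\in\M_2(m)$ with identical pairwise marginals, with $\rho_*=\alpha$ and $L=\alpha m$, such that
\[
H(P)\le(2L+1)\ln2\qquad\text{and}\qquad H(P')\ge\tfrac14\,m\,h(L/m).
\]
Moreover, $P$ gives mass at least $1-2\alpha$ to a single point.
\end{theorem}

\paragraph{Analyzing Terminal Nodes.}
A terminal node can be resampled without changing any other node. The next theorem shows that a form of this property survives in every marginal, provided that the resampled coordinate is chosen at random.

Let $e_i$ be the least error probability of any predictor of $X_i$ from $X_{S\setminus\{i\}}$. It is the error that remains even with exact answers to the conditional probability queries of \citet{barik}.

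\begin{theorem}\label{thm:pair}
Under Assumption~\ref{ass} there is an exchangeable pair $(Y,Y')$, with each member distributed as $X_S$, such that $Y$ and $Y'$ differ in at most one coordinate and
\[
\prob(Y\ne Y')\ge\rho_*/8 .
\]
Consequently:
\begin{enumerate}
\item[(a)] $\sum_{i\in S}e_i\ge\rho_*/16$;
\item[(b)] if no two points of $\calC\subseteq\{-1,1\}^S$ are at Hamming distance one, then $\prob(X_S\notin\calC)\ge\rho_*/16$.
\end{enumerate}
\end{theorem}

Part (b) has the optimal order for every $m$ and $\rho_*$, by the last sentence of Theorem~\ref{thm:sharp}. It gives a dichotomy for linear codes and their cosets.

\begin{corollary}\label{cor:codes}
Let $Q$ be uniform on a nonempty subset of $\{-1,1\}^m$ defined by parity equations. Exactly one of the following holds.
\begin{enumerate}
\item[(i)] Every coordinate is a constant or a signed copy of one of several independent fair bits, and $Q\in\M_2(m)$.
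\item[(ii)] $Q$ is at total variation distance at least $1/34$ from every member of $\M_2(m)$.
\end{enumerate}
\end{corollary}

Part (a) constrains the pairwise marginals themselves. Let $v_i$ be the mean squared error of the best affine predictor of $X_i$ from $X_{S\setminus\{i\}}$. Up to the coding of the variables, this predictor solves the linear system in Theorem~4 of \citet{barik}.

\begin{corollary}\label{cor:pairwise}
Under Assumption~\ref{ass}, we have $\rho_*\le8\sum_{i\in S}v_i$. Moreover, the matrix $(\E X_iX_j)_{i,j\in S\cup\{0\}}$ is positive definite if and only if $\rho_*>0$.
\end{corollary}

The positive definiteness that \citet{barik} take as their Assumption~5 therefore holds whenever no variable is constant or a signed copy of another, even with hidden nodes. As an example of the inequality, set a uniformly chosen one of three bits to $1$ and the other two to $-1$. Then $\rho_*=1/3$ and every $v_i=0$. No rank $2$ network can come arbitrarily close to these pairwise marginals.

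\subsection{Algorithm}\label{sec:alg}

Theorem~\ref{thm:entropy} lets us estimate the entropy without learning the network. The input is $N$ independent samples of $X_S$ and a tolerance $\epsilon>0$.
\begin{enumerate}
\item Compute the empirical distances $\hat\rho(i,j)$ for all $i,j\in S\cup\{0\}$.
\item Compute the weight $\hat L$ of a minimum spanning tree for $\hat\rho$.
\item Return $H_-=\max\{0,\hat L-\epsilon m\}/16$ and $H_+=m\,h\bigl(\min\{\tfrac12,\hat L/m+\epsilon\}\bigr)$.
\end{enumerate}

\section{Analysis in Finite Sample Regime}

\paragraph{Sample and Time Complexity.}
The algorithm takes $O(Nm^2)$ operations. Its sample size does not depend on the hidden part of the network, and no comparable guarantee is possible at rank $3$.

\begin{theorem}\label{thm:sample}
\begin{enumerate}
\item[(a)] Suppose that Assumption~\ref{ass} holds and $N\ge\frac1{2\epsilon^2}\ln\frac{m(m+1)}\delta$. With probability at least $1-\delta$, we have $H_-\le H(X_S)\le H_+$. If $L\ge4\epsilon m$, then on the same event $H_+/H_-\le48\ln(em/L)$.
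\item[(b)] Fix $\gamma>1$. Suppose that an estimator is within a factor $\gamma$ of the entropy, with probability at least $3/4$, for every member of $\M_3(m)$ with $L\ge m/4$. Then it uses $2^{\Omega(m)}$ samples.
\end{enumerate}
\end{theorem}

Part (b) is the usual birthday argument \citep{batu}, included for comparison.

\paragraph{Concluding Remarks.}
Rank $2$ remains a testable hypothesis in the presence of any number of binary hidden nodes, whereas rank $3$ does not. Some restriction on the hidden alphabet is necessary, since one hidden node with $2^m$ states generates every distribution. We have not optimized the constants, and we do not have an exact description of the closure of $\M_2(m)$, even for $m=3$. We also leave open whether Theorem~\ref{thm:pair}(a) can be strengthened to $\sum_ie_i\ge c\,m\rho_*$ for an absolute constant $c>0$.

\appendix
\section{Detailed Proofs of Theorems and Lemmas}\label{app}

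\subsection{Proof of Lemma~\ref{lem:copy}}

Write the conditional mean in the CPT of node $t$ as $\sum_{k=0}^{t-1}w_kx_k$, with $x_0=1$. Its largest absolute value on the cube is $\sum_k|w_k|$, so $\sum_k|w_k|\le1$. Give the literal $(k,\operatorname{sign}w_k)$ probability $|w_k|$, and divide the remaining mass equally between $(0,1)$ and $(0,-1)$. If $K_t$ has this law, then $X_{K_t}$ has the required conditional mean, and hence the required conditional law. The second statement follows by conditioning on $K_t$, which is independent of $X_0,\dots,X_{t-1}$. \qed

\subsection{Proof of Theorem~\ref{thm:univ}}

\paragraph{Rank $3$.}
Given a target law, create an independent root for every $i$ and every $u\in\{-1,1\}^{i-1}$. Let it have the law of $X_i$ given $(X_1,\dots,X_{i-1})=u$, chosen arbitrarily if $u$ has probability zero. Reading the appropriate roots in turn produces a sample from the target. This sample is a Boolean function of the roots, so it is computed by a circuit of AND and NOT gates. Each gate has at most two parents and is therefore rank $3$ representable.

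\paragraph{Rank $2$.}
For nonempty $A\subseteq\{1,\dots,m\}$, let $\kappa_A$ be the joint cumulant of $(X_i)_{i\in A}$ under the target. These cumulants determine all moments $\E\prod_{i\in A}X_i$, and hence the law. They are continuous in the law and vanish at the uniform distribution.

Fix a random sign $\xi$ whose cumulants $c_1,\dots,c_m$ are all nonzero. Taking $\prob(\xi=1)=p$ for small $p>0$ works, since $c_1=2p-1$ and $c_k=2^kp+O(p^2)$ for $k\ge2$. Choose $t_A\ge0$ and a sign $\sigma_A$ with
\[
2^{|A|-1}\sigma_A\,t_A^{|A|}\,c_{|A|}=\kappa_A .
\]
For every $A$ and every $s\in\{-1,1\}^A$ with $\prod_is_i=\sigma_A$, create an independent hidden copy $\xi_{A,s}$ of $\xi$. Given these roots, let the $X_i$ be independent with means
\[
\mu_i=\sum_{A\ni i}\sum_st_A\,s_i\,\xi_{A,s}.
\]
If the target is close enough to uniform, then $|\mu_i|\le1$ for all values of the roots. So this is a rank $2$ network.

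The vectors $X$ and $\mu$ have the same moments over distinct indices. Their joint cumulant over a nonempty set $B$ is therefore
\[
\sum_{A\supseteq B}c_{|B|}\,t_A^{|B|}\sum_s\prod_{i\in B}s_i .
\]
The inner sum is $0$ if $A\ne B$, and it is $2^{|B|-1}\sigma_B$ if $A=B$. The total is $\kappa_B$. \qed

\subsection{Proof of Theorem~\ref{thm:entropy}}

For the upper bound, root a minimum spanning tree at $0$ and let $p(i)$ be the parent of $i$ in it. The products $X_iX_{p(i)}$ determine $X_S$. By subadditivity and concavity,
\[
H(X_S)\le\sum_{i\in S}h\bigl(\rho(i,p(i))\bigr)\le m\,h(L/m).
\]
Finally, $h(p)\le p\ln(e/p)$. The rest of this subsection proves the lower bound.

\paragraph{The potential.}
Let $\calH$ be an infinite-dimensional real Hilbert space. A \emph{signed path} $T$ consists of an ordering $\pi(0),\dots,\pi(m)$ of $\{0,\dots,m\}$ and signs $s_1,\dots,s_m$. For $y\in\calH^{m+1}$ put
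\[
Q_T(y)=\sum_{l=1}^m\|y_{\pi(l)}-s_l\,y_{\pi(l-1)}\|^2,\qquad \Phi(y)=\min_TQ_T(y).
\]
Each vertex lies on at most two edges of a path, so
\begin{equation}\label{eq:deg}
0\le Q_T(y)\le4\sum_i\|y_i\|^2 .
\end{equation}
We smooth $\Phi$ by sup-convolution, a standard regularization \citep{lasry}. For $x\in\calH^{m+1}$ let
\[
J_x(y)=\Phi(y)-8\sum_{i=0}^m\|y_i-x_i\|^2,\qquad \Psi(x)=\max_yJ_x(y).
\]
The maximum exists. Indeed, a linear isometry fixing all the $x_i$ moves any $y$ into one fixed subspace of dimension $2m+2$. On that subspace $J_x$ is continuous, and it tends to $-\infty$ by \eqref{eq:deg}. The value $\Psi(x)$ depends only on the Gram matrix of $x$. It is unchanged when the vectors are permuted or some of them are negated.

Let $P$ be the law of random signs $Z_1,\dots,Z_m$, and put $Z_0=1$. Define $\Psi(P)=\Psi(x)$ for any vectors with $\langle x_i,x_j\rangle=\E Z_iZ_j$. We have $\|x_i-sx_j\|^2=4\,\prob(Z_i\ne sZ_j)$, and a path is a spanning tree. Therefore
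\begin{equation}\label{eq:lower}
\Psi(P)\ge\Phi(x)\ge4L .
\end{equation}

\begin{lemma}[Deleting a repetition]\label{lem:dup}
Suppose that $Z_m=Z_j$ almost surely, or $Z_m=-Z_j$ almost surely, for some $0\le j<m$. Let $P^-$ be the law of $(Z_1,\dots,Z_{m-1})$. Then $\Psi(P)\le\Psi(P^-)$.
\end{lemma}

\begin{proof}
We may assume $x_m=x_j$. Write $x^-=(x_0,\dots,x_{m-1})$. Given $y$, put $z=(y_j+y_m)/2$ and $g=(y_j-y_m)/2$. Form $y^-$ by deleting $y_m$ and replacing $y_j$ with $z$.

Take an optimal signed path for $y^-$. Replace its vertex $j$ by the two vertices $j$ and $m$ in uniformly random order, joined by an edge of positive sign. The new edge costs $4\|g\|^2$. At most two old edges meet $j$, and the expected cost of each increases by $\|g\|^2$. Hence $\Phi(y)\le\Phi(y^-)+6\|g\|^2$. On the other hand,
\[
\|y_j-x_j\|^2+\|y_m-x_j\|^2=2\|z-x_j\|^2+2\|g\|^2 .
\]
It follows that $J_x(y)\le J_{x^-}(y^-)+6\|g\|^2-16\|g\|^2\le\Psi(P^-)$.
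\end{proof}

\begin{lemma}[Revealing one choice]\label{lem:step}
Let $K$ be a finite-valued random variable independent of $U=(Z_1,\dots,Z_{m-1})$. Let $P_k$ be the law of $(Z_1,\dots,Z_m)$ given $K=k$. Then
\[
\Psi(P)-\E\,\Psi(P_K)\le64\bigl(H(P)-\E\,H(P_K)\bigr).
\]
\end{lemma}

\begin{proof}
Put $f_k(U)=\E[Z_m\mid U,K=k]$ and $f(U)=\E[Z_m\mid U]$. By independence, $f=\sum_k\prob(K=k)f_k$. Regard $L^2(U)$ as a subspace of $\calH$, and let $u$ be a unit vector orthogonal to it. Set $x_i=Z_i\in L^2(U)$ for $i<m$, and
\[
x_m=f+bu,\qquad x_m^k=f_k+b_ku,\qquad b=\sqrt{1-\|f\|^2},\qquad b_k=\sqrt{1-\|f_k\|^2}.
\]
These are unit vectors. The tuple $x$ represents $P$, and the tuple $x^k$ obtained by replacing $x_m$ with $x_m^k$ represents $P_k$. By concavity, $\E b_K\le b$. Direct calculation gives
\begin{equation}\label{eq:move}
x_m-\E x_m^K=(b-\E b_K)\,u,\qquad \E\|x_m^K-x_m\|^2=2b\,(b-\E b_K).
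\end{equation}

\emph{Step 1: the maximizer has a small component along $u$.}
Let $y$ maximize $J_x$. Put $\eta_i=\langle y_i,u\rangle$ and $|\eta|^2=\sum_i\eta_i^2$. Multiply the $u$-component of every $y_i$ by $\theta\in[0,1)$. By \eqref{eq:deg}, each $Q_T$, and hence $\Phi$, decreases by at most $4(1-\theta^2)|\eta|^2$. The sum $\sum_i\|y_i-x_i\|^2$ changes by $-(1-\theta^2)|\eta|^2+2(1-\theta)b\eta_m$. Since $J_x$ cannot increase,
\[
4(1-\theta^2)|\eta|^2-16(1-\theta)\,b\eta_m\le0 .
\]
Dividing by $1-\theta$ and letting $\theta\to1$ gives $\eta_m^2\le|\eta|^2\le2b\eta_m$. Thus $\eta_m\le2b$.

\emph{Step 2: the loss of potential is quadratic in the displacement.}
Since $x_m$ and $x_m^k$ have the same norm,
\[
\Psi(P_k)\ge J_{x^k}(y)=\Psi(P)+16\langle y_m,x_m^k-x_m\rangle .
\]
Averaging over $k$, and using \eqref{eq:move} and Step 1, we obtain
\begin{equation}\label{eq:loss}
\Psi(P)-\E\,\Psi(P_K)\le16\,\eta_m(b-\E b_K)\le16\,\E\|x_m^K-x_m\|^2 .
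\end{equation}

\emph{Step 3: the displacement is bounded by information.}
Fix $k$ and a value of $U$. Let $D_k$ be the Kullback--Leibler divergence of a sign with mean $f_k$ from a sign with mean $f$. Let
\[
\beta_k=\tfrac12\sqrt{(1+f)(1+f_k)}+\tfrac12\sqrt{(1-f)(1-f_k)}
\]
be their Hellinger affinity. Jensen's inequality gives $D_k\ge-2\ln\beta_k\ge1-\beta_k^2$. The Cauchy--Schwarz inequality gives $bb_k\ge\E_U\sqrt{(1-f^2)(1-f_k^2)}$. Therefore
\[
\|x_m^k-x_m\|^2\le2\,\E_U\Bigl[1-ff_k-\sqrt{(1-f^2)(1-f_k^2)}\Bigr]=4\,\E_U[1-\beta_k^2]\le4\,\E_UD_k .
\]
The average of $\E_UD_k$ over $k$ is $I(K;Z_m\mid U)$. Since $K$ is independent of $U$, this equals $I(K;U,Z_m)=H(P)-\E H(P_K)$. Substituting into \eqref{eq:loss} proves the lemma.
\end{proof}

\paragraph{The induction.}
Fix a rank $2$ network, generated as in Lemma~\ref{lem:copy}. We claim that for every finite list of literals $a_1,\dots,a_m$, the law $P$ of $(X_{a_1},\dots,X_{a_m})$ satisfies
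\[
\Psi(P)\le64\,H(P).
\]
We use induction on $\sum_i(1+|a_i|)$. For the empty list both sides vanish.

\emph{Case 1: an entry is at node $0$, or is at the same node as another entry.} Delete that entry. The entropy is unchanged, and $\Psi$ does not decrease, by Lemma~\ref{lem:dup}. The claim follows from the claim for the shorter list.

\emph{Case 2: the nodes are distinct and positive.} Reorder the list so that $a_m=(t,s)$ has the largest node. Then $K=K_t$ is independent of $(X_{a_1},\dots,X_{a_{m-1}})$. Given $K=k$, the law $P_k$ is that of the list with $a_m$ replaced by $sk$. Since $|k|<t$, induction gives $\Psi(P_k)\le64H(P_k)$. Lemma~\ref{lem:step} then gives $\Psi(P)\le64H(P)$.

Applying the claim to $S$ and using \eqref{eq:lower}, we conclude that $4L\le64H(X_S)$. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

Both networks have one hidden root, which is the only parent of every observed node. They are therefore rank $2$ networks.

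Under $P$, the observed nodes are independent fair signs with probability $2\alpha$, and otherwise they all equal $-1$. Then, for $i\ne j$,
\begin{equation}\label{eq:marg}
\prob(X_i=-1)=1-\alpha,\qquad\prob(X_i=1,\,X_j=-1)=\alpha/2 .
\end{equation}
All distances $\rho$ between distinct nodes of $S\cup\{0\}$ equal $\alpha$, so $\rho_*=\alpha$ and $L=\alpha m$. Conditioning on the root gives $H(P)\le\ln2+2\alpha m\ln2$.

For $P'$ we use a mixture that also appears in \citet{albanna}. Put
\[
q=\frac{\alpha}{2(1-\alpha)}\in[\alpha/2,\alpha],\qquad w=\frac{1-\alpha}{1-q}\in[\tfrac12,1].
\]
With probability $w$, the observed nodes are independent and each equals $1$ with probability $q$. Otherwise they all equal $1$. Then \eqref{eq:marg} holds again, and it determines the pairwise marginals. Conditioning on the root and using concavity,
\[
H(P')\ge w\,m\,h(q)\ge\tfrac12m\,h(\alpha/2)\ge\tfrac14m\,h(\alpha).
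\]
\qed

\subsection{Proof of Theorem~\ref{thm:pair}}

If $\rho_*=0$, take $Y=Y'$. Otherwise put $r=\rho_*/2$. On literals, define the pseudometric $d(a,b)=\prob(X_a\ne X_b)$.

\paragraph{Backward walks.}
A \emph{walk} from $i$ is a random sequence of literals $W_n,W_{n-1},\dots,W_0$ with $W_n=i$. If $W_t=(t,s)$, then $W_{t-1}=sK$, where $K$ is a fresh copy of $K_t$. Otherwise $W_{t-1}=W_t$. Thus $|W_t|\le t$. All walks are independent of $X$. Time runs downward from $n$ to $0$, and martingales and stopping times refer to this direction. By Lemma~\ref{lem:copy}, for every fixed literal $z$,
\begin{equation}\label{eq:mart}
d(W_t,z),\quad t=n,n-1,\dots,|z|,\quad\text{is a martingale.}
\end{equation}

For $i\in S$ let $B_i=\{a:d(i,a)<r\}$. By the triangle inequality and the definition of $\rho_*$, no node has literals in two different balls. No ball contains a literal of node $0$.

Start two walks $W^i$ and $\tilde W^i$ from each $i\in S$, with all $2m$ walks independent. Let
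\[
\sigma_i=\max\{t:W^i_t\notin B_i\}\in\{0,\dots,n-1\}
\]
be the first exit time of $W^i$, and define $\tilde\sigma_i$ likewise. Put $\tau_i=\max\{\sigma_i,\tilde\sigma_i\}$ and $\tau=\max_i\tau_i$. A walk can first leave $B_i$ at time $t$ only if node $t+1$ has a literal in $B_i$. Hence there is a unique index $I$ with $\tau_I=\tau$.

\paragraph{The exchangeable pair.}
Let $Y=(X_{W^j_\tau})_{j\in S}$. Obtain $Y'$ from $Y$ by replacing coordinate $I$ with $X_{\tilde W^I_\tau}$.

For $t>\tau$, the literals $W^j_t$, $j\in S$, lie in their own balls and are therefore at distinct nodes. At most one of them is at node $t$, and the others are below $t$. By Lemma~\ref{lem:copy}, the conditional law of $(X_{W^j_t})_{j\in S}$ given the walks, stopped at $\tau$, is a martingale. At time $n$ it is the law of $X_S$. So $Y$ has the law of $X_S$.

Swapping $W^i$ with $\tilde W^i$ preserves the joint law of the walks, as well as $\tau$ and $I$. On the event $\{I=i\}$ it interchanges $Y$ and $Y'$. Summing over $i$ shows that $(Y,Y')$ is exchangeable. With $D_i=d(W^i_{\tau_i},\tilde W^i_{\tau_i})$, we have
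\begin{equation}\label{eq:differ}
\prob(Y\ne Y')=\sum_{i\in S}\E\bigl[D_i\,\mathbf 1\{I=i\}\bigr].
\end{equation}

\paragraph{The probability of a change.}
Let $F_i(t)=\prob(\sigma_i>t)$ and $F=\sum_iF_i$. Condition on the whole walk $W^i$, and write $t=\sigma_i$, $z=W^i_t$ and $\Delta=d(i,z)\ge r$. Now $\tau_i$ is a stopping time for $\tilde W^i$, and $\tau_i\ge t\ge|z|$. By \eqref{eq:mart} and the triangle inequality,
\[
\Delta=\E\bigl[d(\tilde W^i_{\tau_i},z)\mid W^i\bigr]\le\E[D_i\mid W^i]+\E\bigl[d(W^i_{\tau_i},z)\mid W^i\bigr].
\]
The last distance is zero unless $\tilde\sigma_i>t$, which has probability $F_i(t)$. In that case $W^i_{\tau_i}\in B_i$, so the distance is at most $r+\Delta\le2\Delta$. Writing $(a)_+=\max\{a,0\}$, we get
\[
\E[D_i\mid W^i]\ge r\,\bigl(1-2F_i(t)\bigr)_+ .
\]
We have $I=i$ whenever $\tau_j\le t$ for all $j\ne i$. Given $W^i$, this event is independent of $D_i$ and has probability at least $(1-2\sum_{j\ne i}F_j(t))_+$. Since $(1-a)_+(1-b)_+\ge(1-a-b)_+$ for $a,b\ge0$,
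\[
\E\bigl[D_i\,\mathbf 1\{I=i\}\mid W^i\bigr]\ge r\,\bigl(1-2F(\sigma_i)\bigr)_+ .
\]
Finally, $\sum_i\prob(\sigma_i=t)=F(t-1)-F(t)$, with $F(n-1)=0$ and $F(-1)=m$. The function $(1-2u)_+$ is nonincreasing, so \eqref{eq:differ} yields
\[
\prob(Y\ne Y')\ge r\sum_{t=0}^{n-1}\bigl(F(t-1)-F(t)\bigr)\bigl(1-2F(t)\bigr)_+\ge r\int_0^m(1-2u)_+\,du=\frac r4=\frac{\rho_*}8 .
\]

\paragraph{The two consequences.}
Let $P$ be the law of $X_S$, and let $x^{(i)}$ be $x$ with coordinate $i$ negated. Then
\[
\prob(Y\ne Y')=\sum_i\sum_x\prob\bigl(Y=x,\,Y'=x^{(i)}\bigr)\le\sum_i\sum_x\min\{P(x),P(x^{(i)})\}=2\sum_ie_i ,
\]
which proves (a). For (b), if $Y\ne Y'$ then at least one of them lies outside $\calC$. Hence $\prob(Y\ne Y')\le2\,\prob(X_S\notin\calC)$. \qed

\subsection{Proof of Corollary~\ref{cor:codes}}

Under $Q$, each product $\prod_{i\in A}X_i$ is either constant or a fair sign. Call a nonempty set $A$ \emph{dependent} if its product is constant.

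Suppose that all minimal dependent sets have size at most two. Discard the constant coordinates, and keep one coordinate from each class of signed copies. The remaining coordinates contain no dependent set, so they are independent fair bits. Thus $Q$ is generated by a network in which every node has at most one parent, and (i) holds.

Otherwise, let $A$ be a minimal dependent set with $|A|\ge3$. The marginal of $Q$ on $A$ has $\rho_*=1/2$ and is supported on the solution set $\calC$ of one parity equation involving all of $A$. Let $P\in\M_2(m)$ be at distance $\epsilon$ from $Q$. Its marginal on $A$ lies in $\M_2(|A|)$, has $\rho_*\ge1/2-\epsilon$, and gives mass at most $\epsilon$ to the complement of $\calC$. By Theorem~\ref{thm:pair}(b), $\epsilon\ge(1/2-\epsilon)/16$. Hence $\epsilon\ge1/34$. \qed

\subsection{Proof of Corollary~\ref{cor:pairwise}}

A sign that equals $1$ with probability $p$ has variance $4p(1-p)\ge2\min\{p,1-p\}$. Therefore
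\[
2e_i\le\E\operatorname{Var}(X_i\mid X_{S\setminus\{i\}})\le v_i ,
\]
and Theorem~\ref{thm:pair}(a) gives the inequality.

If $\rho_*=0$, two rows of the matrix agree up to sign. Conversely, suppose that the matrix is singular. Then $\sum_{i\in A}c_iX_i$ is almost surely constant for some nonempty $A\subseteq S$ and nonzero coefficients $c_i$. Each variable in $A$ is thus an affine function of the others in $A$. Applying the inequality to $A$ in place of $S$ gives $\rho_*=0$. \qed

\subsection{Proof of Theorem~\ref{thm:sample}}

(a) There are $m(m+1)/2$ pairs in $S\cup\{0\}$. By Hoeffding's inequality and a union bound, all $\hat\rho(i,j)$ are within $\epsilon$ of $\rho(i,j)$ with probability at least $1-\delta$. Every spanning tree has $m$ edges, so on this event $|\hat L-L|\le\epsilon m$. Theorem~\ref{thm:entropy} then gives $H_-\le H(X_S)\le H_+$. If $L\ge4\epsilon m$, then $H_-\ge L/32$. By concavity of $h$,
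\[
H_+\le m\,h\bigl(\min\{\tfrac12,\tfrac{3L}{2m}\}\bigr)\le\tfrac32\,m\,h(L/m)\le\tfrac32\,L\ln(em/L).
\]

(b) Put $M=\lfloor2^{m/(2\gamma^2)}\rfloor$. Draw $M$ independent uniform points of the cube, and let $Q$ be their empirical distribution. Then $Q\in\M_3(m)$ by Theorem~\ref{thm:univ}, and $H(Q)\le m\ln2/(2\gamma^2)$. By Hoeffding's inequality, $Q$ has $L\ge m/4$ except with probability at most $m(m+1)e^{-M/8}=o(1)$.

Consider the event that the estimate is at least $(m\ln2)/\gamma$. It has probability at least $3/4$ under the uniform distribution, and at most $1/4+o(1)$ under the random $Q$. Now generate $N$ samples from $Q$ by choosing indices in $\{1,\dots,M\}$. Conditioned on the indices being distinct, and averaged over $Q$, the samples are independent and uniform. An index repeats with probability at most $N^2/(2M)$. Hence $N^2/(2M)\ge1/2-o(1)$, so $N\ge(1-o(1))\sqrt M$. \qed

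\begin{thebibliography}{}

\bibitem[Albanna et~al., 2017]{albanna}
Albanna, B.~F., Hillar, C., Sohl-Dickstein, J., and DeWeese, M.~R. (2017). Minimum and maximum entropy distributions for binary systems with known means and pairwise correlations. \emph{Entropy}, 19. arXiv:1209.3744.

\bibitem[Anari et~al., 2018]{anari}
Anari, N., Oveis Gharan, S., and Vinzant, C. (2018). Log-concave polynomials, entropy, and a deterministic approximation algorithm for counting bases of matroids. In \emph{Foundations of Computer Science}.

\bibitem[Barik and Honorio, 2019]{barik}
Barik, A. and Honorio, J. (2019). Learning Bayesian networks with low rank conditional probability tables. arXiv:1905.12552.

\bibitem[Batu et~al., 2005]{batu}
Batu, T., Dasgupta, S., Kumar, R., and Rubinfeld, R. (2005). The complexity of approximating the entropy. \emph{SIAM Journal on Computing}, 35.

\bibitem[Chow and Liu, 1968]{chow}
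Chow, C.~K. and Liu, C.~N. (1968). Approximating discrete probability distributions with dependence trees. \emph{IEEE Transactions on Information Theory}, 14.

\bibitem[Danks and Glymour, 2001]{danks}
Danks, D. and Glymour, C. (2001). Linearity properties of Bayes nets with binary variables. In \emph{Uncertainty in Artificial Intelligence}. arXiv:1301.2263.

\bibitem[Eldan and Shamir, 2020]{eldan}
Eldan, R. and Shamir, O. (2020). Log concavity and concentration of Lipschitz functions on the Boolean hypercube. arXiv:2007.13108.

\bibitem[Evans, 2018]{evans}
Evans, R.~J. (2018). Margins of discrete Bayesian networks. \emph{Annals of Statistics}, 46. arXiv:1501.02103.

\bibitem[Holley and Liggett, 1975]{holley}
Holley, R.~A. and Liggett, T.~M. (1975). Ergodic theorems for weakly interacting infinite systems and the voter model. \emph{Annals of Probability}, 3.

\bibitem[Kempe et~al., 2003]{kempe}
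Kempe, D., Kleinberg, J., and Tardos, \'E. (2003). Maximizing the spread of influence through a social network. In \emph{Knowledge Discovery and Data Mining}.

\bibitem[Koller and Megiddo, 1994]{koller}
Koller, D. and Megiddo, N. (1994). Constructing small sample spaces satisfying given constraints. \emph{SIAM Journal on Discrete Mathematics}, 7.

\bibitem[Lasry and Lions, 1986]{lasry}
Lasry, J.-M. and Lions, P.-L. (1986). A remark on regularization in Hilbert spaces. \emph{Israel Journal of Mathematics}, 55.

\bibitem[Mont\'ufar, 2014]{montufar}
Mont\'ufar, G.~F. (2014). Universal approximation depth and errors of narrow belief networks with discrete units. \emph{Neural Computation}, 26. arXiv:1303.7461.

\bibitem[Pfeffer, 2001]{pfeffer}
Pfeffer, A. (2001). Sufficiency, separability and temporal probabilistic models. In \emph{Uncertainty in Artificial Intelligence}.

\bibitem[Sachs et~al., 2026]{sachs}
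Sachs, M.~C., Gabriel, E.~E., Evans, R.~J., and Sj\"olander, A. (2026). Deriving complete constraints in hidden variable models. arXiv:2601.11242.

\bibitem[Steif and Tykesson, 2017]{steif}
Steif, J.~E. and Tykesson, J. (2017). Generalized divide and color models. arXiv:1702.04296.

\bibitem[Steudel and Ay, 2015]{steudel}
Steudel, B. and Ay, N. (2015). Information-theoretic inference of common ancestors. \emph{Entropy}, 17.

\bibitem[Sutskever and Hinton, 2008]{sutskever}
Sutskever, I. and Hinton, G.~E. (2008). Deep, narrow sigmoid belief networks are universal approximators. \emph{Neural Computation}, 20.

\end{thebibliography}
\end{document}
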